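\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assu}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\Null}{\operatorname{Null}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\newcommand{\eps}{\epsilon}

\title{IRLS for Sparse Recovery in $O(K\log N)$ Steps:\\ Finite Termination and a Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iteratively reweighted least squares (IRLS) recovers a sparse vector in $\R^N$ from linear measurements by solving a sequence of weighted least squares problems. Aravkin, Burke and He gave an IRLS algorithm that converges to every $K$-sparse solution under the null space property of order $K$ with any constant $\gamma<1$, and proved a local linear rate. Later work established global linear rates for smaller $\gamma$, with iteration counts that grow polynomially in $N$ and are unbounded as the tolerance tends to zero.

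In this paper we give the weights a memory. Under the hypotheses of Aravkin, Burke and He, the resulting algorithm stops at the exact solution after $O((1-\gamma)^{-3}K\log(N/(1-\gamma)))$ least squares solves, whatever the starting point and the magnitudes of the nonzero entries. For fixed $\gamma$ it reaches relative error $\delta$ after $O(K\log N/\log(2+K/\log(1/\delta)))$ solves. We then construct examples showing that, when $N$ exceeds a constant times $K^3$, this count is optimal up to a constant factor for every $\delta\in[0,1/2]$, among all deterministic rules that choose their weights from past iterates.
\end{abstract}

\section{Introduction}

Let $\Phi\in\R^{\ell\times N}$ and $y\in\R^\ell$, and write $\Phi^{-1}(y)$ for the solution set of $\Phi x=y$. In compressed sensing one seeks an element $x^*$ of this set that is $K$-sparse, meaning that it has at most $K$ nonzero entries. The standard approach is basis pursuit,
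\begin{equation}\label{bp}\tag{BP}
\min_{x\in\Phi^{-1}(y)}\norm{x}_1 .
\end{equation}
If $\Phi$ has the null space property (NSP) of order $K$ for some $\gamma\in(0,1)$, recalled in Section~\ref{sec:conv}, then $x^*$ is the only solution of \eqref{bp} \cite{CDD,FR}. Iteratively reweighted least squares (IRLS) replaces \eqref{bp} by a sequence of weighted least squares problems over $\Phi^{-1}(y)$. Our subject is the number of these problems that must be solved.

Daubechies, DeVore, Fornasier and G\"unt\"urk \cite{DDFG} proved convergence of an IRLS algorithm when the sparsity $k$ of $x^*$ satisfies $k<K-2\gamma/(1-\gamma)$. Aravkin, Burke and He \cite{ABH} showed that this algorithm can fail at $k=K$. With a different smoothing rule they obtained convergence for all $k\le K$ and $\gamma<1$, and a linear rate once the error is below a multiple of the smallest nonzero magnitude in $x^*$ \cite[Theorems III.5 and III.6]{ABH}. They do not bound the time needed to reach that neighborhood. K\"ummerle, Mayrink Verdun and St\"oger \cite{KMS} proved a global rate for a related algorithm when $\gamma<1/2$. It reduces the error by a factor $\delta$ in $O(\gamma_1N\log(1/\delta))$ iterations, where $\gamma_1$ is the NSP constant of order one. Peng, K\"ummerle and Vidal \cite{PKV} obtained $O(N\log(1/\delta))$ iterations for $\gamma<3/4$ in the equivalent regression form. The recent extension to matrices \cite{KMaS} lists the rate of \cite{KMS} as the global benchmark for vectors.

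We keep the hypotheses of \cite{ABH} and change the way the weights are updated. With constants depending only on $\gamma$, we prove the following.
\begin{enumerate}
\item From every feasible starting point the algorithm returns $x^*$ \emph{exactly} after $O(k\log N)$ solves (Theorem~\ref{thm:finite}).
\item It converges globally at a linear rate, and its $\ell_1$ error is at most $\delta\norm{x^*}_1$ after
\begin{equation}\label{eq:main}
O\left(\frac{k\log N}{\log\bigl(2+k/\log(1/\delta)\bigr)}\right)
\end{equation}
solves (Theorem~\ref{thm:rate}).
\item If $k=K$ and $N\ge CK^3$, then no deterministic rule that computes its weights from past iterates improves on \eqref{eq:main} by more than a constant factor, for any $\delta\in[0,1/2]$ (Theorem~\ref{thm:lower}).
\end{enumerate}
Thus the dependence on the dimension drops from polynomial to logarithmic, and in the stated range exact recovery by reweighting takes $\Theta(K\log N)$ solves in the worst case.

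Several ideas in this paper come from other work. For general $\ell_1$ problems, Ene and Vladu \cite{EV} obtain a $(1+\delta)$-approximation of the optimal value in $\widetilde O(N^{1/3}\delta^{-2/3}+\delta^{-2})$ solves by moving the weights in one direction only, as our ``hold'' steps do. Separating steps by their width, which gives the exponent $1/3$ there and in Theorem~\ref{thm:rate}(2), goes back to Christiano et al.\ \cite{CKMST}. Logarithms of the weights serve as a potential in the analysis of damped IRLS by Straszak and Vishnoi \cite{SV}, and charging $O(\log N)$ steps to each relevant coordinate recalls Littlestone's Winnow \cite{Lit}. Our restarts skip scales at which nothing happens, in the spirit of the layered steps of Vavasis and Ye \cite{VY}. The NSP is used as a sharpness condition for restarted first-order methods in \cite{RBA}. Iteration counts proportional to the sparsity are known for greedy methods \cite{Zhang}, but under restricted isometry, which is a stronger hypothesis than the NSP.

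Section~\ref{sec:alg} states the algorithm and Section~\ref{sec:conv} proves the upper bounds. Section~\ref{sec:lower} builds the examples for the lower bound. Section~\ref{sec:disc} compares the results with earlier rates and describes their limits.

\section{An IRLS Algorithm with Memory}\label{sec:alg}

Throughout, $1\le K<N$ and logarithms are natural. Absolute values, maxima and reciprocals of vectors are taken componentwise. The vector $x_U$ agrees with $x$ on $U$ and vanishes elsewhere, and $\sigma_K(x)$ is the sum of the $N-K$ smallest numbers among $|x_1|,\dots,|x_N|$. For $w\in\R^N_+$ put $\ip{u}{v}_w=\sum_iw_iu_iv_i$ and $\norm{u}_w^2=\ip uu_w$. A \emph{solve} is the computation of
\begin{equation}\label{eq:solve}
\argmin\{\norm{x}_w^2 \mid x\in\Phi^{-1}(y)\}
\end{equation}
for some $w\in\R^N_+$ with at most $K$ zero entries. The minimizer is unique under the NSP, because no nonzero null vector is $K$-sparse.

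The algorithm of \cite{ABH} takes $w=1/d$ with $d_i=(x_i^2+\eps^2)^{1/2}$, where $x$ is the latest iterate. If a coordinate in the support of $x^*$ passes close to zero, then $d_i$ collapses and has to be rebuilt. We instead let $d$ decrease only when this guarantees progress, and then by at most a factor of two unless a much better point has been found. The test uses
\[
q(x,d):=\sum_{i=1}^N\frac{(|x_i|-d_i)^2}{d_i}\qquad\text{and}\qquad \alpha:=\frac{1-\gamma}{1+\gamma}.
\]

\begin{algorithm}[h]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{$K$, $\alpha$, and $x^0\in\Phi^{-1}(y)$}
$d^0\leftarrow\max\{|x^0|,\sigma_K(x^0)/N\}$, \ $S\leftarrow\emptyset$\;
\For{$n=0,1,2,\dots$}{
$v^n\leftarrow\argmin\{\norm{x}^2_{1/d^n}\mid x\in\Phi^{-1}(y)\}$\;
$q_n\leftarrow q(v^n,d^n)$, \ $\eps_n\leftarrow q_n/(4N)$\;
\eIf{$q_n<\alpha^2\sigma_K(v^n)/4$}{
(\emph{hold}) \ $x^{n+1}\leftarrow v^n$, \ $d^{n+1}\leftarrow\max\{|v^n|,d^n\}$\;
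}{
$S\leftarrow S\cup\{i\mid |v^n_i|>\sigma_K(v^n)/\alpha\}$\;
$z\leftarrow\argmin\{\norm{x_{S^c}}_2\mid x\in\Phi^{-1}(y)\}$\;
\eIf{$\sigma_K(z)\ge\eps_n$}{
(\emph{shrink}) \ $x^{n+1}\leftarrow v^n$, \ $d^{n+1}\leftarrow\max\{|v^n|,d^n/2,\eps_n\}$\;
}{
(\emph{restart}) \ $x^{n+1}\leftarrow z$, \ $d^{n+1}\leftarrow\max\{|z|,\sigma_K(z)/N\}$\;
}}}
\Output{stop as soon as one of $x^0$, $v^n$, $z$ is $K$-sparse, and return that vector}
\caption{IRLS with memory.}\label{alg}
\end{algorithm}

The vector $z$ depends only on $S$, so it is computed once for each value of $S$. One solve with any positive weights provides $x^0$. The parameters $K$ and $\gamma$ are also inputs in \cite{ABH}, and the work outside the solves is $O(N)$ per iteration. After the algorithm stops, we define all later $x^n$ to be its output.

\section{Convergence}\label{sec:conv}

The following hypothesis is in force throughout this section.

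\begin{assu}[Null space property and sparsity]\label{as}
The matrix $\Phi$ satisfies the NSP of order $K$ for $\gamma\in(0,1)$, that is,
\begin{equation}\label{eq:nsp}
\norm{h_U}_1\le\gamma\norm{h_{U^c}}_1\qquad\text{for all }h\in\Null(\Phi)\text{ and }|U|\le K .
\end{equation}
The set $\Phi^{-1}(y)$ contains a vector $x^*\ne0$ whose support $T$ has size $k\le K$.
\end{assu}

Put $G(x):=\norm x_1-\norm{x^*}_1$. We begin with a standard estimate; compare \cite[Lemmas 4.2 and 4.3]{DDFG}.

\begin{lemma}[Error bounds]\label{lem:sharp}
For $x\in\Phi^{-1}(y)$ and $h=x-x^*$,
\[
\sigma_K(x)\le\norm h_1\le\sigma_K(x)/\alpha,\qquad \alpha\norm h_1\le G(x)\le2\sigma_K(x).
\]
\end{lemma}

\begin{proof}
Inequality \eqref{eq:nsp} is equivalent to $\norm{h_{U^c}}_1-\norm{h_U}_1\ge\alpha\norm h_1$. With $U=T$ this gives $G(x)\ge\alpha\norm h_1$. If $U$ indexes the $K$ largest magnitudes in $x$, then
\[
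\norm{x^*}_1\ge\norm{x_U}_1-\norm{h_U}_1+\norm{h_{U^c}}_1-\norm{x_{U^c}}_1\ge\norm x_1-2\sigma_K(x)+\alpha\norm h_1 .
\]
Hence $\alpha\norm h_1\le G(x)\le2\sigma_K(x)-\alpha\norm h_1$. Finally, $\sigma_K(x)\le\norm{x_{T^c}}_1\le\norm h_1$.
\end{proof}

In particular, Algorithm~\ref{alg} can only return $x^*$. From now on a \emph{step} is a completed iteration, so every step is a hold, a shrink or a restart. We measure progress by
\[
\Gamma_n:=G(x^n)+\tfrac12q(x^n,d^n),\qquad E_n:=G(v^n)+\tfrac12q_n .
\]
Note that $E_n>0$ at every step. We also fix
\[
\kappa:=\alpha^2/72,\qquad A:=37N^2/\alpha^3,\qquad L:=\log A .
\]

\begin{lemma}[Descent]\label{lem:descent}
We have $\Gamma_0\le\frac52\sigma_K(x^0)$, and the following hold.
\begin{enumerate}
\item[(a)] At every step, $\alpha\norm{x^{n+1}-x^*}_1\le\Gamma_{n+1}\le E_n\le\Gamma_n$.
\item[(b)] At a shrink or a restart, $\eps_n\ge2\kappa E_n/N$ and $\Gamma_{n+1}\le(1-\kappa)E_n$. At a restart, also $\Gamma_{n+1}\le N^{-1/2}E_n$.
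\item[(c)] Every $d^n$ used by the algorithm satisfies $d^n_i\ge2\kappa\Gamma_n/N$ and $|x_i^*|\le Ad_i^n$ for all $i$.
\item[(d)] Always $S\subseteq T$. There are at most $k$ restarts, and $z$ is computed at most $k+1$ times.
\end{enumerate}
\end{lemma}

\begin{proof}
If $x$ is feasible, $\sigma_K(x)>0$ and $d=\max\{|x|,\sigma_K(x)/N\}$, then each term of $q(x,d)$ is at most $\sigma_K(x)/N$. Lemma~\ref{lem:sharp} gives
\begin{equation}\label{eq:fresh}
G(x)+\tfrac12q(x,d)\le\tfrac52\sigma_K(x),
\end{equation}
which bounds $\Gamma_0$. Since $\norm x_1+\frac12q(x,d)=\frac12\norm x_{1/d}^2+\frac12\sum_id_i$, the definition of $v^n$ gives $E_n\le\Gamma_n$. The first inequality in (a) is Lemma~\ref{lem:sharp}.

A hold deletes from $q(v^n,d^n)$ the terms with $|v_i^n|>d_i^n$ and leaves the others unchanged. Thus
\begin{equation}\label{eq:holddrop}
\Gamma_{n+1}=E_n-\frac12\sum_i\frac{(|v_i^n|-d_i^n)_+^2}{d_i^n}.
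\end{equation}
At any other step, $E_n\le2\sigma_K(v^n)+q_n/2\le9q_n/\alpha^2$. Therefore $8\kappa E_n\le q_n\le2E_n$, which gives the bound on $\eps_n$.

At a shrink, the $i$th term of $q(v^n,d^{n+1})$ vanishes if $d_i^{n+1}=|v_i^n|$. It is at most half the $i$th term of $q_n$ if $d^{n+1}_i=d_i^n/2$, and at most $\eps_n$ if $d_i^{n+1}=\eps_n$. So $q(v^n,d^{n+1})\le3q_n/4$ and $\Gamma_{n+1}\le E_n-q_n/8\le(1-\kappa)E_n$. At a restart, \eqref{eq:fresh} and $N\ge2$ give
\[
\Gamma_{n+1}\le\tfrac52\sigma_K(z)<\frac{5E_n}{4N}\le N^{-1/2}E_n\le(1-\kappa)E_n .
\]
This proves (a) and (b).

The first bound in (c) holds initially and after a restart by \eqref{eq:fresh}. It holds after a shrink by (b), and a hold preserves it. Since $d^n\ge|x^n|$, it implies
\[
|x_i^*|\le d_i^n+\Gamma_n/\alpha\le(1+36N/\alpha^3)\,d_i^n\le Ad_i^n .
\]

If $i\notin T$, then $|v_i^n|\le\norm{v^n-x^*}_1\le\sigma_K(v^n)/\alpha$. Hence $S$ increases through subsets of $T$ and takes at most $k+1$ values. If $S=T$, then $z=x^*$ and the algorithm stops. After a restart from $z$ at step $n$, every later step $n'$ has $\eps_{n'}\le\Gamma_{n+1}/(2N)\le\sigma_K(z)$. So no value of $S$ causes two restarts, and (d) follows.
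\end{proof}

A hold may decrease $E_n$ very little. We show that it makes progress of another kind, by raising some $d_i$ that is still below $|x_i^*|$. For a hold $n$, define
\[
\beta_i^n:=\begin{cases}|v_i^n|/d_i^n-1,& d_i^n<|v_i^n|<|x_i^*|,\\ 0,&\text{otherwise,}\end{cases}
\]
and call $\omega_n:=\max_i\beta_i^n$ its \emph{width}. Only indices in $T$ can have $\beta_i^n>0$.

\begin{lemma}[Progress at a hold]\label{lem:hold}
At every hold, $\sum_i(|x_i^*|-|v_i^n|)\beta_i^n\ge E_n/3$ and $\omega_n\ge\alpha/2$.
\end{lemma}

\begin{proof}
Drop the index $n$, and put $h=v-x^*$ and $u_i=|v_i|/d_i$. The optimality condition $\ip v{v-x^*}_{1/d}=0$ implies $\sum_iu_i(|v_i|-|x_i^*|)\le0$. Therefore
\[
G(v)\le\sum_i(1-u_i)(|v_i|-|x_i^*|).
\]
A term on the right is positive only if $d_i<|v_i|<|x_i^*|$ or $|x_i^*|<|v_i|<d_i$. The terms of the first kind add up to $\sum_i(|x_i^*|-|v_i|)\beta_i$. For the second kind, $0<|v_i|-|x_i^*|\le\min\{d_i,|h_i|\}$, so $(|v_i|-|x_i^*|)^2/d_i\le|h_i|$. By the Cauchy--Schwarz inequality these terms add up to at most
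\[
\Bigl(\sum_id_i(1-u_i)^2\Bigr)^{1/2}\norm h_1^{1/2}=\sqrt{q\norm h_1}\le\frac\alpha2\norm h_1\le\frac12G(v).
\]
Here we used $q<\alpha^2\sigma_K(v)/4$ and Lemma~\ref{lem:sharp}. It follows that
\[
\omega\norm h_1\ge\sum_i(|x_i^*|-|v_i|)\beta_i\ge\frac12G(v)\ge\frac\alpha2\norm h_1 .
\]
Since $h\neq0$, we get $\omega\ge\alpha/2$. Also $q\le G(v)/4$, so $E\le\frac98G(v)$ and $G(v)/2\ge E/3$.
\end{proof}

For $i\in T$ let $\phi_i^n:=\max\{0,\log(|x_i^*|/d_i^n)\}$. Lemma~\ref{lem:descent}(c) and the update rules give
\begin{equation}\label{eq:phi}
0\le\phi_i^n\le L,\qquad
\phi_i^{n+1}-\phi_i^n\le
\begin{cases}
-\log(1+\beta_i^n)&\text{at a hold,}\\
\log2&\text{at a shrink,}\\
L&\text{at a restart.}
\end{cases}
\end{equation}
The next lemma bounds the number of steps over the entire run. It charges each hold and each shrink to a coordinate of $x^*$ whose magnitude is within a factor $A$ of $E_n$. This is why the ratios between the entries of $x^*$ do not enter our bounds.

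\begin{lemma}[Charging steps to the support]\label{lem:charge}\leavevmode
\begin{enumerate}
\item[(a)] There are at most $3kL/\kappa$ shrinks, and each has $E_n\le A\norm{x^*}_1$.
\item[(b)] For $\rho\ge\alpha/2$, at most $4kL/(\kappa\log(1+\rho))$ holds have width at least $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i\in T$ let $W_i$ be the set of steps with $|x_i^*|/A\le E_n\le A|x_i^*|$. It is an interval because $E_n$ is non-increasing. By Lemma~\ref{lem:descent}(b), it contains at most $1+2L/\kappa\le3L/\kappa$ shrinks and at most $1+4L/\log N$ restarts. Using $N\ge2$ and $\log(1/\alpha)\le(\alpha^{-2}-1)/2$, we find $L/\log N\le8/\alpha^2$. So $W_i$ contains at most $1/\kappa$ restarts. Summing \eqref{eq:phi} over $W_i$ gives
\begin{equation}\label{eq:budget}
\sum_{\text{holds }n\in W_i}\log(1+\beta_i^n)\le L+\frac{3L\log2}{\kappa}+\frac L\kappa\le\frac{4L}\kappa .
\end{equation}

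(a) Consider a shrink $n$, with $S$ already updated, and put $h=v^n-x^*$. Let $i$ maximize $|x_i^*|$ over $S^c$. Since $|S|\le K$ and $\norm{z_{S^c}}_2\le\norm{x^*_{S^c}}_2$,
\[
2\kappa E_n/N\le\eps_n\le\sigma_K(z)\le\norm{z_{S^c}}_1\le\sqrt N\norm{x^*_{S^c}}_2\le N|x_i^*| .
\]
Thus $i\in T$ and $E_n\le A|x_i^*|$. Since $i\notin S$, we also have
\[
|x_i^*|\le\sigma_K(v^n)/\alpha+\norm h_1\le2\norm h_1/\alpha\le2E_n/\alpha^2\le AE_n .
\]
Hence $n\in W_i$, and (a) follows.

(b) Consider a hold $n$ and an index $i$ with $\beta:=\beta_i^n\ge\rho$. Then $|x_i^*|>d_i^n\ge2\kappa E_n/N$, so $E_n\le A|x_i^*|$. From $d_i^n\beta^2\le q_n$ and $\beta\ge\alpha/2$ we get
\[
|v_i^n|=(1+\beta)d_i^n\le\frac{1+\beta}{\beta^2}\,q_n\le\frac{6q_n}{\alpha^2}\le\frac32\sigma_K(v^n).
\]
Therefore $|x_i^*|\le\frac52\norm{v^n-x^*}_1\le AE_n$, and $n\in W_i$. This hold contributes at least $\log(1+\rho)$ to the sum \eqref{eq:budget} for the index $i$. There are $k$ such sums.
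\end{proof}

\begin{theorem}[Finite termination of Algorithm~\ref{alg}]\label{thm:finite}
Under Assumption~\ref{as}, for every $x^0\in\Phi^{-1}(y)$, Algorithm~\ref{alg} returns $x^*$ after at most
\[
1008\,\alpha^{-3}\,k\,\log(37N^2/\alpha^3)
\]
solves.
\end{theorem}

\begin{proof}
Every hold has width at least $\alpha/2$, and $\log(1+\alpha/2)\ge2\alpha/5$. By Lemma~\ref{lem:charge} there are at most $10kL/(\kappa\alpha)$ holds and $3kL/\kappa$ shrinks. There are at most $k$ restarts, so the algorithm stops. Each step uses one solve for $v^n$. The final iteration, the vectors $z$ and the starting point account for at most $k+3$ more. Since $2k+3\le kL/\kappa$, the total is at most $14kL/(\kappa\alpha)$.
\end{proof}

To obtain rates we also count the holds at a single scale. For $j\in\mathbb Z$ put $\bar E_j:=(1-\kappa)^j\norm{x^*}_1$, and let \emph{level $j$} be the interval of steps with $\bar E_{j+1}<E_n\le\bar E_j$. By Lemma~\ref{lem:descent}(b), every step of a level except possibly the last is a hold.

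\begin{lemma}[Holds in one level]\label{lem:level}
Let $\rho\ge1$. In level $j$ the number of holds of width less than $\rho$ is at most
\[
\frac{4L\rho}{\log(1+\rho)}\min\{1/\alpha,\,(1-\kappa)^{-j}\},
\]
and the number of other holds is at most $\min\{kL/\log(1+\rho),\,1+2N/\rho^2\}$.
\end{lemma}

\begin{proof}
The holds of the level are consecutive. By \eqref{eq:phi} they satisfy
\begin{equation}\label{eq:levelbudget}
\sum_n\log(1+\beta_i^n)\le L\qquad\text{for each }i\in T.
\end{equation}
Let $n_0$ be the first of them and put $a_i=(|x_i^*|-|v_i^{n_0}|)_+$. Then $\sum_ia_i\le\min\{\bar E_j/\alpha,\norm{x^*}_1\}$. If $n>n_0$ is a hold of the level and $\beta_i^n>0$, then $|v_i^n|>d_i^n\ge|v_i^{n_0}|$. Lemma~\ref{lem:hold} therefore gives $\sum_ia_i\beta_i^n\ge E_n/3\ge\bar E_j/4$ at every hold of the level. When $\omega_n<\rho$, concavity of the logarithm yields
\[
\sum_ia_i\log(1+\beta_i^n)\ge\frac{\log(1+\rho)}{\rho}\cdot\frac{\bar E_j}4 .
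\]
By \eqref{eq:levelbudget} the left sides add up to at most $L\sum_ia_i$. This proves the first bound.

The bound $kL/\log(1+\rho)$ is immediate from \eqref{eq:levelbudget}. Finally, if $\omega_n\ge\rho$, then \eqref{eq:holddrop} and Lemma~\ref{lem:descent}(c) give $\Gamma_{n+1}\le(1-\kappa\rho^2/N)E_n$. If the level contains $M\ge1$ such holds, then $e^{-(M-1)\kappa\rho^2/N}>1-\kappa\ge e^{-2\kappa}$, so $M\le1+2N/\rho^2$.
\end{proof}

\begin{theorem}[Global rates for Algorithm~\ref{alg}]\label{thm:rate}
There is a constant $C$, depending only on $\gamma$, such that under Assumption~\ref{as} the following hold for every $x^0\in\Phi^{-1}(y)$.
\begin{enumerate}
\item[(1)] For $0<\delta\le1/2$,
\[
\norm{x^n-x^*}_1\le\delta\norm{x^*}_1\qquad\text{whenever}\qquad n\ge\frac{Ck\log N}{\log(2+k/\log(1/\delta))}.
\]
\item[(2)] With $H:=\min\{k\log N/\log(1+k),\,N^{1/3}\}$,
\[
\norm{x^n-x^*}_1\le Ce^{-n/(CH)}\norm{x^0-x^*}_1\qquad\text{for all }n\ge0 .
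\]
\end{enumerate}
\end{theorem}

\begin{proof}
Implied constants depend only on $\gamma$. In particular, $L=O(\log N)$.

Part (1): Put $P=\log(1/\delta)\ge\log2$. If $P>k$, Theorem~\ref{thm:finite} suffices. Otherwise let $\rho=1+k/P$ and $Q=k\log N/\log(1+\rho)$. Since $\log(1+\rho)\le\log(2+2k)=O(\min\{k,\log N\})$, each of $k$, $P$ and $\log N$ is $O(Q)$. By Lemma~\ref{lem:descent}(a), it is enough to show that $O(Q)$ steps have $E_n>\alpha\delta\norm{x^*}_1$.

These steps lie in levels $j\le\kappa^{-1}\log(1/(\alpha\delta))=O(P)$. We sum the first bound of Lemma~\ref{lem:level} over these levels, using $\sum_{j<0}(1-\kappa)^{-j}\le1/\kappa$. The number of holds of width less than $\rho$ is then $O(P\rho L/\log(1+\rho))$, which is $O(Q)$ because $P\rho\le2k$. By Lemma~\ref{lem:charge}(b) there are $O(Q)$ other holds. Every shrink has $E_n\le A\norm{x^*}_1$, so at most $1+\kappa^{-1}\log(A/(\alpha\delta))=O(Q)$ shrinks are counted. There are at most $k$ restarts.

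Part (2): Lemma~\ref{lem:level}, applied with $\rho=k$ and with $\rho=N^{1/3}$, shows that each level contains $O(H)$ steps. Hence $E_n$ is halved every $O(H)$ steps. Now use $E_0\le\frac52\norm{x^0-x^*}_1$ and Lemma~\ref{lem:descent}(a).
\end{proof}

Computing $x^n$ takes at most $n+k+2$ solves, so Part (1) proves \eqref{eq:main}.

\section{Failure of Every Faster Reweighting Rule}\label{sec:lower}

A \emph{reweighting rule} is a deterministic procedure that knows $N$, $K$, $\gamma$ and $\delta$, and has access to $(\Phi,y)$ only through solves. It chooses each weight vector in \eqref{eq:solve} as an arbitrary function of the earlier solutions. At the end it outputs a vector $\hat x\in\R^N$, again an arbitrary function of the solutions. Started from fixed weights, Algorithm~\ref{alg} and the algorithms of \cite{DDFG,ABH,KMS} are of this form.

We build a hard instance while the rule runs, by the resisting oracle method \cite{NY}. The support of $x^*$ is revealed one index at a time. For the current index we keep a set of candidates that the solves so far cannot distinguish. The next lemma answers one solve while retaining a fixed fraction of the candidates. Write $s(x):=\sum_ix_i$, and let $\R^{\cC}$ be the space of vectors supported on $\cC$. As in the rounding argument of Beck and Fiala \cite{BF}, we use the fact that a vertex of a box cut by $r$ linear equations has at most $r$ coordinates strictly between their bounds.

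\begin{lemma}[One round]\label{lem:round}
Let $r\ge1$, $m\ge2$ and $p\ge4(r+1)$ be integers, and let $w\in\R^N_+$. Let $B\subseteq\R^N$ be a subspace of dimension at most $r-1$ on which $\norm\cdot_w$ is a norm. Let $\cC$ be a set of $2p$ indices on which $w$ is positive. Then there are $\cC'\subseteq\cC$ with $|\cC'|\ge p/m-r$, a vector $g\in\R^{\cC}$, and $f\in B+\R g$ such that
\begin{equation}\label{eq:rep}
\ip fx_w=s(x)\qquad\text{for all }x\in B+\R g+\R^{\cC'} .
\end{equation}
Moreover, either $g=0$ or $g=\zeta+\xi$, where
\begin{equation}\label{eq:flat}
\zeta\in\R^{\cC\setminus\cC'},\quad s(\zeta)=0,\quad\norm\zeta_1=1,\quad\norm\zeta_\infty\le2/p,\quad\norm\xi_1\le4/\sqrt m .
\end{equation}
\end{lemma}

\begin{proof}
For $b\in B$ define $c(b)\in\R^{\cC}$ by $c_i(b)=1/w_i-b_i$. Let $\tau(b)$ be the $p$th smallest of the numbers $|c_i(b)|$, $i\in\cC$, and put
\[
\bar g(b)=\frac1m\,\sgn(c(b))\min\{|c(b)|,\tau(b)\}\in\R^{\cC}.
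\]
Let $F(b)$ be the unique element of $B$ with $\ip{F(b)+\bar g(b)}x_w=s(x)$ for all $x\in B$. The map $F$ is continuous. It is a constant vector minus the $w$-orthogonal projection of $\bar g(b)$ onto $B$, and $\norm{\bar g(b)}_w\le(\norm{c(0)}_w+\norm b_w)/2$. So $F$ maps a large ball of $B$ into itself, and by Brouwer's theorem it has a fixed point $b$. Writing $c,\tau,\bar g$ for the values at $b$, we have
\[
\ip{b+\bar g}x_w=s(x)\qquad(x\in B).
\]
Split $\cC$ into sets $D_0,D_1$ of size $p$, with $|c_i|\le\tau$ on $D_0$ and $|c_i|\ge\tau$ on $D_1$. If $\tau=0$, then $\bar g=0$ and $w_ib_i=1$ on $D_0$, so we may take $g=0$, $f=b$ and $\cC'=D_0$. Assume now that $\tau>0$.

The polytope of all $\theta\in[0,1]^{D_0}$ with
\[
\sum_{i\in D_0}\theta_i=p/m,\qquad\sum_{i\in D_0}(\theta_i-1/m)\,c_iw_ix_i=0\quad(x\in B)
\]
contains the constant vector $1/m$. Let $\theta$ be a vertex. It has at most $r$ fractional entries, so $\cC':=\{i\in D_0\mid\theta_i=1\}$ has at least $p/m-r$ elements. Define $g^0\in\R^{\cC}$ by $g_i^0=\theta_ic_i$ on $D_0$ and $g_i^0=\bar g_i=\tau\sgn(c_i)/m$ on $D_1$. Then $\norm{g^0}_1\le2p\tau/m$. The constraints on $\theta$, and the identity $w_i(b_i+c_i)=1$, give
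\begin{equation}\label{eq:rep0}
\ip{b+g^0}x_w=s(x)\qquad(x\in B+\R^{\cC'}).
\end{equation}
In the direction $g^0$ itself the defect is
\[
\Delta:=s(g^0)-\ip{b+g^0}{g^0}_w=\sum_{i\in\cC}w_ig_i^0(c_i-g_i^0)\ge\frac{\tau^2}{2m}\sum_{i\in D_1}w_i .
\]
Indeed, the terms from $D_0$ equal $w_i\theta_i(1-\theta_i)c_i^2\ge0$, and those from $D_1$ are at least $w_i\tau^2(1-1/m)/m$.

We remove this defect by adding a flat vector. Let $\chi$ be a vertex of the polytope of vectors in $\R^{D_1}$ with
\[
\norm\chi_\infty\le1,\qquad s(\chi)=0,\qquad\ip\chi{g^0}_w=0,\qquad\ip\chi x_w=0\quad(x\in B).
\]
There are at most $r+1$ independent equations, so $\norm\chi_1\ge p-r-1\ge3p/4$. Define $t>0$ by $t^2\norm\chi_w^2=\Delta$. Since $\norm\chi_w^2\le\sum_{i\in D_1}w_i$, we have $t\ge\tau/\sqrt{2m}$. Put $f=b+g^0+t\chi$. Then \eqref{eq:rep0} remains true with $f$ in place of $b+g^0$, and
\[
\ip f{g^0+t\chi}_w=\ip{b+g^0}{g^0}_w+\Delta=s(g^0+t\chi).
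\]
Take $\zeta=\chi/\norm\chi_1$, $\xi=g^0/(t\norm\chi_1)$ and $g=\zeta+\xi$. Then \eqref{eq:rep} holds. So does \eqref{eq:flat}, because $\norm\zeta_\infty\le4/(3p)$ and $\norm\xi_1\le8\sqrt2/(3\sqrt m)$.
\end{proof}

To keep the number of measurements small we use one published fact. For each $\eta\in(0,1)$ there is $C_\eta$ such that, for all $K<N$, some matrix with $N$ columns and at most $C_\eta K\log(eN/K)$ rows satisfies the NSP of order $K$ for $\eta$. A Gaussian matrix does so with positive probability \cite[Theorem 9.29]{FR}.

\begin{theorem}[Lower bound]\label{thm:lower}
For each $\gamma\in(0,1)$ there are $c,C>0$ with the following property. Let $K\ge1$, $N\ge CK^3$ and $0\le\delta\le1/2$. Put $\Lambda:=2+K/\log(1/\delta)$, with $\Lambda:=2$ if $\delta=0$. For every reweighting rule that makes at most
\[
cK\log N/\log\Lambda
\]
solves, there are a matrix $\Phi$ with at most $CK\log N$ rows that satisfies the NSP of order $K$ for $\gamma$, and a $K$-sparse vector $x^*$, such that the output for $y=\Phi x^*$ satisfies $\norm{\hat x-x^*}_1>\delta\norm{x^*}_1$.
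\end{theorem}

\begin{proof}
\emph{Parameters.} Set
\[
\eta=\frac\gamma{14},\qquad m=\Bigl\lceil\Bigl(\frac{16\Lambda}\eta\Bigr)^2\Bigr\rceil,\qquad R=\max\Bigl\{1,\Bigl\lfloor\frac{\log N}{3\log(16m)}\Bigr\rfloor\Bigr\},
\]
and let $p=\lceil4K/\eta\rceil+m(R+2)$ and $p_r=p(4m)^{R-r}$ for $1\le r\le R$. Then $R\ge\log N/(6\log(16m))\ge c\log N/\log\Lambda$ for a suitable $c$. By adding unused solves, we may assume that the rule makes exactly $KR$ of them.

We claim that $3Kp_1\le N$. If $R=1$, this follows from $\Lambda\le4K$ once $C$ is large. If $R>1$, then $(16m)^R\le N^{1/3}$ and $p\le Km(R+3)\le Km4^R$, so $3Kp_1\le K^2(16m)^R\le N$. Fix disjoint index sets $I_1,\dots,I_K$ of size $3p_1$.

Let $\vartheta=\max\{1/2,\delta^{1/K}\}$. Put $t_j=\vartheta^{j-1}-\vartheta^j$ for $j<K$ and $t_K=\vartheta^{K-1}$. The inequality $1/(1-e^{-a})\le1+1/a$ for $a>0$ gives $1/(1-\vartheta)\le\Lambda$. Hence
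\begin{equation}\label{eq:amp}
\sum_{j=1}^Kt_j=1,\qquad\sum_{l\ge j}t_l\le\Lambda t_j,\qquad t_K>\delta .
\end{equation}
We shall choose a subspace $B_j\subseteq\R^{I_j}$ and an index $i_j\in I_j$ for each $j$. With $e_i$ the $i$th unit vector, they determine $x^*=\sum_jt_je_{i_j}$ and the affine space $\cF$ of all vectors
\begin{equation}\label{eq:F}
\sum_{j=1}^K(b_j+\lambda_jt_je_{i_j}),\qquad b_j\in B_j,\quad\lambda_j\in\R,\quad s(b_j)=t_j(\lambda_{j-1}-\lambda_j),\quad\lambda_0=1 .
\end{equation}
Taking all $b_j=0$ and all $\lambda_j=1$ shows that $x^*\in\cF$.

\emph{The answers.} Divide the solves into $K$ stages of $R$ rounds. Stage $j$ begins with $B_j=\{0\}$ and with all of $I_j$ as candidates. Before round $r$ there will be at least $3p_r$ candidates. Given the weight vector $w$ of this round, choose a set $\cC$ of $2p_r$ candidates of positive weight, which is possible because $p_r\ge K$. Apply Lemma~\ref{lem:round} with $B=B_j$ and with $p_r$ in place of $p$. Replace $B_j$ by $B_j+\R g$, and replace the candidates by $\cC'$. At least $4p_{r+1}-R\ge3p_{r+1}$ candidates remain if $r<R$, and at least two remain if $r=R$.

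The lemma requires $\norm\cdot_w$ to be a norm on $B_j$. To check this, list the nonzero vectors $g$ produced so far as $g^\nu=\zeta^\nu+\xi^\nu$. The $\zeta^\nu$ have disjoint supports. For any coefficients $a=(a_\nu)$ and any $|U|\le K$, \eqref{eq:flat} shows that $Z=\sum_\nu a_\nu\zeta^\nu$ satisfies
\begin{equation}\label{eq:spread}
\norm Z_1=\norm a_1,\qquad\norm{Z_U}_1\le\frac\eta2\norm a_1,\qquad\sum_\nu|a_\nu|\norm{\xi^\nu}_1\le\frac\eta{4\Lambda}\norm a_1 .
\end{equation}
So no nonzero combination of the $g^\nu$ is $K$-sparse. Since $w$ has at most $K$ zeros, the requirement holds.

Let $f$ be the vector given by the lemma. By \eqref{eq:rep}, $w_if_i=1$ on $\cC'$ and $s(f)=\norm f_w^2>0$. Choose $(b_l,\lambda_l)_{l<j}$, subject to the constraints in \eqref{eq:F} for $l<j$, to minimize
\begin{equation}\label{eq:answer}
\sum_{l<j}\norm{b_l+\lambda_lt_le_{i_l}}_w^2+\frac{t_j^2\lambda_{j-1}^2}{s(f)} .
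\end{equation}
The minimum exists because this is a nonnegative quadratic on an affine space. We answer the solve with
\[
\sum_{l<j}(b_l+\lambda_lt_le_{i_l})+\frac{t_j\lambda_{j-1}}{s(f)}\,f .
\]
This vector uses only choices already made.

At the end of a stage $j<K$, let $i_j$ be any remaining candidate. At the end of stage $K$ the rule outputs $\hat x$. Label two remaining candidates $i_K$ and $i'$ so that $|\hat x_{i_K}|\le|\hat x_{i'}|$. Then
\[
\norm{\hat x-x^*}_1\ge|t_K-\hat x_{i_K}|+|\hat x_{i'}|\ge t_K>\delta\norm{x^*}_1 .
\]
It remains to find an admissible $\Phi$ for which all the answers are correct.

\emph{Optimality over $\cF$.} Consider an answer given in stage $j$, with its $w$, $f$ and $\cC'$. It lies in $\cF$, with $\lambda_j=\dots=\lambda_K=0$, and its squared $w$-norm is the minimum of \eqref{eq:answer}. Let $x$ be any point of $\cF$, written as in \eqref{eq:F}. Every vector added to $B_j$ in a later round lies in $\R^{\cC'}$, and so does $e_{i_j}$. Hence \eqref{eq:rep} applies to $x_{I_j}$ and gives
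\[
\ip f{x_{I_j}}_w=s(x_{I_j})=t_j\lambda_{j-1}.
\]
By the Cauchy--Schwarz inequality, $\norm{x_{I_j}}_w^2\ge t_j^2\lambda_{j-1}^2/s(f)$. So $\norm x_w^2$ is at least the minimum of \eqref{eq:answer}, and the answer minimizes $\norm\cdot_w$ over $\cF$.

\emph{The matrix.} Let $V=\cF-x^*$. Let $\Psi$ have at most $C_\eta K\log(eN/K)$ rows and satisfy the NSP of order $K$ for $\eta$. Let $V'$ consist of those $u\in\Null(\Psi)$ that are orthogonal to every $\sgn(\zeta^\nu)$ and satisfy $\ip xu_w=0$ for each of the $KR$ weight vectors $w$ and its answer $x$. Choose $\Phi$ of full row rank with $\Null(\Phi)=V+V'$, and put $y=\Phi x^*$. This matrix has at most $2KR$ more rows than $\Psi$, hence at most $CK\log N$ rows. Each answer is $w$-orthogonal to both $V$ and $V'$, so it minimizes $\norm\cdot_w$ over $\Phi^{-1}(y)=\cF+V'$. The minimizer is unique once the NSP is verified.

\emph{The null space property.} By \eqref{eq:F}, any $h\in V$ has the form
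\[
h=\sum_jb_j+\sum_j(\lambda_j-1)t_je_{i_j},\qquad\sum_jb_j=\sum_\nu a_\nu g^\nu,\qquad\lambda_j-1=-\sum_{l\le j}\frac{s(b_l)}{t_l}.
\]
Since $s(\zeta^\nu)=0$, the estimates \eqref{eq:amp} and \eqref{eq:spread} give
\[
\sum_jt_j|\lambda_j-1|\le\Lambda\sum_l|s(b_l)|\le\frac\eta4\norm a_1 .
\]
With $Z$ as in \eqref{eq:spread}, it follows that $\norm{h-Z}_1\le\frac\eta2\norm a_1$. Thus $\norm h_1\le2\norm a_1$, and $\norm{h_U}_1\le\eta\norm a_1$ for $|U|\le K$. Any $u\in V'$ is orthogonal to $\sgn(Z)=\sum_\nu\sgn(a_\nu)\sgn(\zeta^\nu)$, so
\[
\norm{h+u}_1\ge\ip{\sgn(Z)}{h}\ge\tfrac12\norm a_1 .
\]
Consequently $\norm u_1\le\norm{h+u}_1+\norm h_1\le5\norm{h+u}_1$, and
\[
\norm{(h+u)_U}_1\le\eta\norm a_1+\eta\norm u_1\le7\eta\norm{h+u}_1=\frac\gamma2\norm{h+u}_1 .
\]
This implies \eqref{eq:nsp} for $h+u$ and completes the proof.
\end{proof}

\section{Discussion}\label{sec:disc}

For all $k\le K$ and $\gamma<1$, which is the range covered in \cite{ABH}, Algorithm~\ref{alg} replaces asymptotic convergence by exact recovery in $O(k\log N)$ solves. For fixed $\gamma$ and $N\ge CK^3$, Theorems~\ref{thm:finite}, \ref{thm:rate} and~\ref{thm:lower} determine the worst-case cost of deterministic reweighting at every accuracy $\delta\le1/2$. It rises from order $K\log N/\log(1+K)$ at $\delta=1/2$ to order $K\log N$ at $\delta=2^{-K}$, and stays at that order down to $\delta=0$.

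The exponent $3$ in this statement cannot be lowered. The unweighted least squares solution has $\ell_1$ error at most $\sqrt N\norm{x^*}_1$, so Theorem~\ref{thm:rate}(2) reaches $\delta=1/2$ in $O(N^{1/3}\log N)$ iterations of at most two solves each. This is $o(K)$ if $N\le K^a$ with $a<3$.

For comparison, the factor $\gamma_1N$ in the bound of \cite{KMS} is never below $\sqrt{N-\ell}$. Indeed, let $\Pi$ be the orthogonal projector onto $\Null(\Phi)$, choose $i$ with $\Pi_{ii}\ge(N-\ell)/N$, and put $h=\Pi e_i$. Then $h_i=\norm h_2^2=\Pi_{ii}$, so $\gamma_1\ge h_i/\norm h_1\ge\sqrt{N-\ell}/N$. When $\ell\le N/2$, the quantity $H$ in Theorem~\ref{thm:rate}(2) is therefore of smaller order than $\gamma_1N$ at every sparsity.

The upper bounds concern Algorithm~\ref{alg}, not the unchanged iteration of \cite{ABH}, and they assume exact arithmetic and an exactly sparse solution. We have not optimized the constants or the power of $1-\gamma$, and we report no numerical experiments. The lower bound does not cover randomized rules, or methods that use $\Phi$ in other ways, such as interior point methods. The optimal number of solves for $K$ well above $N^{1/3}$ is not determined here.

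\end{document}
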